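# Opportunistic Link Scheduling with Finitely Many Power Levels: Worst-Case Loss for Concave Rate Functions over Time Varying Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

When the data rate is linear in the SINR, an optimal scheduler needs only one nonzero power level per link. We ask how far this extends to a concave rate function $R$. The channel has finitely many states and arbitrary gains, peak powers are limited, and a node transmits on at most one link per slot. A policy whose nonzero powers lie within a factor $2^H$ of the peak is compared with the best policy using $Q\le H$ levels per link. The levels may be tailored to the network and the traffic, but are the same in all channel states.

Let $n$ be the largest power of two not exceeding $H/Q$. We show that the worst-case loss of weighted throughput is, up to absolute constants,

$$\sup_{\gamma>0}\ \frac{nR(\gamma)}{\sum_{d=0}^{n-1}R(2^{-d}n\gamma)}.$$

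This is $\Theta(n/\log 2n)$ for the Shannon rate and $\Theta(n^{1-a})$ for $R(\gamma)=\gamma^a$ with fixed $0<a<1$. For these rates, the same orders hold when every link must be guaranteed its share. For every concave $R$ and fixed $Q$, the loss tends to exactly $R'(0)/R'(\infty)$ as $H\to\infty$.

## 1 Introduction

Lin and Cruz [7] formulate scheduling, power control and routing over time varying channels for a general rate function. For the linear rate used in their example, they note that the optimum in each slot lies at an extreme point of the power constraints. A node is then either silent or at peak power, whatever the channel state. Related results for linear rates appear in [3] and [9].

For other rates, power control can help. Chan et al. [2] show that its worst-case gain in sum throughput over on/off transmission at peak power is $\Theta(\sqrt L)$, for $L$ links on a fixed channel at high SNR. In the SINR threshold model, Avin et al. [1] bound the gain over uniform power when the power range is limited. Even et al. [4] show in that model that one level per factor of two in power retains a constant fraction of the throughput. Keeping the best $Q$ of these levels on each link gives a loss of $O(H/Q)$, the best general bound in terms of the power range that we know of. Discrete levels in random networks are studied in [8].

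These results do not determine what is possible when each link has its own optimized levels, which must then serve in every channel state. We determine the loss of weighted throughput, up to absolute constants, for every concave rate function.

The bound $O(H/Q)$ turns out never to be tight as $H/Q$ grows. If the levels of different links are staggered, few interferers of a link are at their strongest in the same slot. For example, with $R(\gamma)=\sqrt\gamma$, the extreme points can lose a factor of order $H$, while one well chosen level per link loses $\Theta(\sqrt H)$.

The matching lower bound comes from a symmetric network with independent shadowing. It also shows that, among concave rates, only linear ones allow a fixed number of levels to be optimal in all networks.

## 2 Notations and System Model

We use the model of [7]. There are $L$ links. The channel state $\omega$ takes finitely many values, has stationary distribution $s(\omega)$, and is known to the scheduler. Given gains $G_{kl}(\omega)\ge0$ and noise powers $\xi_l(\omega)>0$, the SINR of link $l$ is

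$$\gamma_l=\frac{G_{ll}(\omega)P_l}{\sum_{k\ne l}G_{kl}(\omega)P_k+\xi_l(\omega)}.$$

Peak powers are normalized to one by rescaling the gains.

**(Power Constraints)** Each $P_l$ lies in $[0,1]$, and at most one outgoing link of each node has $P_l>0$.

The second condition is our addition. The extreme points in [7] satisfy it, and it is vacuous in our lower bounds, where every link has its own transmitter.

**(Rate Constraints)** Link $l$ carries rate $R(\gamma_l)$. Throughout, $R$ is concave, continuous, nondecreasing and not identically zero on $[0,\infty)$, with $R(0)=0$.

In particular,

$$R(\theta\gamma)\ge\theta R(\gamma)\qquad(0\le\theta\le1).\tag{1}$$

We write $R'(0)$ and $R'(\infty)$ for the limits of $R(\gamma)/\gamma$ at $0$ and $\infty$. Logarithms are to base two.

## 3 Scheduling Policies and the Loss from Finitely Many Levels

In each state, a policy draws a power vector from a finite distribution. We call a pair consisting of a state and a power vector a *mode*. If mode $t$ has overall probability $\lambda_t$ and gives link $l$ the SINR $\gamma_{lt}$, the average rate of that link is

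$$x_l=\sum_t\lambda_tR(\gamma_{lt}).$$

A policy has *range* $H$ if all its nonzero powers lie in $(2^{-H},1]$. It is a *$Q$-level policy* if there are sets $U_l\subset(0,1]$, each of size at most $Q$, such that $P_l\in U_l\cup\{0\}$ in every mode. Here $H\ge Q\ge1$ are integers.

We measure the loss in two ways. Both range over all networks and all policies of range $H$, whose rate vectors we denote by $\vec x$.

- $\Gamma^{\rm sum}(H,Q)$ is the infimum of those $\kappa$ such that, for every $\vec x$ and every weight vector $\vec\alpha\ge0$, some $Q$-level policy achieves $\vec\alpha\cdot\vec x'\ge\vec\alpha\cdot\vec x/\kappa$.
- $\Gamma^{\rm link}(H,Q)$ is the infimum of those $\kappa$ such that, for every $\vec x$, some $Q$-level policy achieves $x'_l\ge x_l/\kappa$ on all links.

Clearly $\Gamma^{\rm sum}\le\Gamma^{\rm link}$. The second measure also covers multi-hop routing. The flow constraints of [7] are linear, so dividing all link rates by $\kappa$ supports a fraction $1/\kappa$ of every flow on the same routes.

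For a power of two $q$, define

$$T_q(\gamma)=\frac1q\sum_{d=0}^{q-1}R(2^{-d}q\gamma),\qquad \Lambda(q)=\sup_{\gamma>0}\frac{R(\gamma)}{T_q(\gamma)}.$$

Let $n=2^J$ be the largest power of two not exceeding $H/Q$, so that $nQ\le H<2nQ$.

**Theorem 1.** *(Loss at a given range) For every rate function as in Section 2,*

$$\tfrac14\Lambda(n)\le\Gamma^{\rm sum}(H,Q)\le318\,\Lambda(n),\tag{2}$$

$$\Gamma^{\rm link}(H,Q)\le208\Big(\sum_{j=0}^J\sqrt{\Lambda(2^j)}\Big)^2.\tag{3}$$

**Theorem 2.** *(Large range) For every such rate function and every fixed $Q$,*

$$\lim_{H\to\infty}\Gamma^{\rm sum}(H,Q)=\lim_{H\to\infty}\Gamma^{\rm link}(H,Q)=\frac{R'(0)}{R'(\infty)}\in[1,\infty].$$

*When this ratio is finite, on/off transmission at peak power loses at most this factor on every link, at the same average power.*

The upper bounds of Theorem 1 are proved in Section 4, and the remaining claims in Section 5. We need two simple facts.

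**Lemma 1.** *If $Q'\ge Q$, a $Q'$-level policy can be turned into a $Q$-level policy that retains a fraction $Q/Q'$ of every link's rate.*

*Proof.* Each link keeps the $Q$ levels that contribute most to its rate, and is silent whenever it would have used another. Silencing a link cannot lower the SINR of the others. □

**Lemma 2.** *If $q\le n$ are powers of two, then $T_n\le3T_q$. Hence $\Lambda(q)\le3\Lambda(n)$.*

*Proof.* By (1), the terms of $nT_n(\gamma)$ with argument above $q\gamma$ sum to at most

$$(2n/q)R(q\gamma)\le 2nT_q(\gamma).\tag{4}$$

The other terms are among the first $n$ terms of the nonincreasing sequence $R(2^{-d}q\gamma)$, $d\ge0$. They therefore sum to at most $nT_q(\gamma)$. □

Thus (3) is always within a factor $O((J+1)^2)$ of the lower bound. It is tight for the Shannon and power-law rates of Section 6.

## 4 Staggered Levels for Link Scheduling and Power Control

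Fix a policy of range $H$. Round each nonzero power up to the form $2^{-r_{lt}}$, with $r_{lt}\in\{0,\dots,H-1\}$. Interference at most doubles, so by (1) every rate falls by at most a factor of two. In this section, $\gamma_{lt}$ and $x_l$ refer to the rounded policy.

A *transmission* is a pair $(l,t)$ with $\gamma_{lt}>0$. For $k\ne l$, let $w_{lkt}$ be the fraction of the interference plus noise at receiver $l$ that is caused by link $k$ in mode $t$. Then $\sum_{k\ne l} w_{lkt}\le1$.

**Algorithm 1.** *(Staggered Levels) The parameters are a period $q$, which is a power of two, offsets $y_l\in\mathbb Z_q$, an integer $\tau\ge\log q$, and a set $\mathcal A$ of transmissions with $r_{lt}\ge\tau$. In each slot, draw a mode $t$ as the given policy would. Each link $l$ with $(l,t)\in\mathcal A$ computes*

$$d_l=(\tau-r_{lt}+y_l)\bmod q\ \in\{0,\dots,q-1\}$$

*and transmits with power $2^{-(r_{lt}-\tau+d_l)}$. All other links are silent.*

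The exponent $r_{lt}-\tau+d_l$ is nonnegative, so the power constraints hold. It is congruent to $y_l$ modulo $q$, which limits the number of levels.

The power of each active link $k$ has been multiplied by $2^{\tau-d_k}$. Put

$$I_l=\sum_{k\ne l:\,(k,t)\in\mathcal A}w_{lkt}2^{-d_k}.$$

The new SINR of an active link $l$ is then at least

$$\frac{2^{\tau-d_l}\gamma_{lt}}{1+2^\tau I_l}\ \ge\ \frac{2^{-d_l}q\gamma_{lt}}{1+qI_l}.\tag{5}$$

It remains to choose the offsets so that $I_l$ is usually $O(1/q)$.

### 4.1 Weighted Throughput

Choose the offsets independently and uniformly. In a given mode the $d_l$ are independent and uniform, so $E(I_l\mid d_l)\le2/q$. By Markov's inequality, $I_l\le4/q$ with conditional probability at least $1/2$. By (1) and (5), each transmission in $\mathcal A$ has expected rate at least

$$T_q(\gamma_{lt})/10.\tag{6}$$

Transmissions close to the peak leave no room for the boost $2^\tau$ and need separate treatment. Let $b=\lfloor J/2\rfloor$ and $p=2^b$. We use four policies. In each, all transmissions not mentioned are silenced, and we write $\gamma=\gamma_{lt}$.

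1. Apply Algorithm 1, with $q=n$ and $\tau=J$, to the transmissions with $r_{lt}\ge J$. The exponents lie in $[0,H+n)$, so each link uses at most $2Q+1$ levels. The expected rate is at least $T_n(\gamma)/10$.

2. Apply Algorithm 1, with $q=p$ and $\tau=b$, to the transmissions with $b\le r_{lt}<J$. The exponents lie in $[0,J+p)$ and $J\le2p$, so three levels suffice. By (6) and Lemma 2, the expected rate is at least $T_n(\gamma)/30$.

3. Send every transmission with $r_{lt}<b$ at peak power. Each of these powers grows by a factor between $1$ and $p$, so the rate is at least $R(\gamma/p)$.

4. Send each transmission with $r=r_{lt}<b$ at peak power, independently with probability $2^{-r}$. The mean of the interference plus noise does not increase. With probability at least $1/2$, it is therefore at most twice its original value. By (1), the expected rate is at least $2^{-r}R(2^r\gamma)/4\ge R(p\gamma)/(4p)$.

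To compare the last two policies with $T_n$, split the terms of $nT_n(\gamma)$ by their arguments. Those above $p\gamma$ sum to at most $(2n/p)R(p\gamma)$, as in (4). At most $2b\le p\le n/p$ arguments lie in $(\gamma/p,p\gamma]$. Each remaining term is at most $R(\gamma/p)$. Therefore

$$T_n(\gamma)\le 3R(p\gamma)/p+R(\gamma/p).$$

Let $W_1,\dots,W_4$ be the expected weighted throughputs of the four policies. Summing over all transmissions gives

$$\frac{\vec\alpha\cdot\vec x}{\Lambda(n)}\le\sum_{l,t}\alpha_l\lambda_tT_n(\gamma_{lt})\le10W_1+30W_2+W_3+12W_4\le53\max_iW_i.$$

Take the best policy and, if it has offsets, fix values that do at least as well as the average. It uses at most $3Q$ levels per link. Lemma 1 costs a factor of three, and the rounding cost a factor of two. This proves the upper bound in (2).

### 4.2 Rate Guarantees on Every Link

Random offsets may be bad for some links, and they cannot be redrawn without using more levels. The next lemma finds offsets that suit all links at once. Its proof adapts the weighted potential argument used for majority colourings of digraphs by Girão et al. [5] and by Knox and Šámal [6].

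**Lemma 3.** *For $k\ne l$, let $c_{lk}:\mathbb Z_q\to[0,\infty)$ have average value $\bar c_{lk}$. Suppose that $\beta>0$ and $\sum_{k\ne l}\bar c_{lk}\le\beta$ for every $l$. Then there are offsets such that*

$$\sum_{k\ne l}c_{lk}(y_k-y_l)\le3\beta\qquad\text{for every }l.$$

*Proof.* The matrix $B=(\bar c_{lk}/\beta)$, with zero diagonal, has row sums at most one. Hence the row vector $\pi=\mathbf 1^{\mathsf T}\sum_{i\ge0}(B/2)^i$ is finite and positive, and $\pi B\le2\pi$. Choose offsets that minimize

$$\sum_l\pi_l\sum_{k\ne l}c_{lk}(y_k-y_l).$$

Fix $l$. By minimality, the sum of the terms involving $y_l$ is at most its average over all values of $y_l$. That average is

$$\pi_l\sum_{k\ne l}\bar c_{lk}+\sum_{k\ne l}\pi_k\bar c_{kl}\le3\beta\pi_l.$$

All terms are nonnegative, and they include $\pi_l\sum_{k\ne l}c_{lk}(y_k-y_l)$. □

To apply the lemma, we make $\tau$ random. The interference seen by a link then depends on the offsets only through their differences.

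**Lemma 4.** *Suppose that $r_{lt}\ge2q$ on $\mathcal A$. Run Algorithm 1 with $\tau$ drawn uniformly from $\{q,\dots,2q-1\}$ in each slot. There are fixed offsets for which every link $l$ has average rate at least*

$$\frac1{26\Lambda(q)}\sum_{t:\,(l,t)\in\mathcal A}\lambda_tR(\gamma_{lt}).$$

*Proof.* Fix the offsets and the mode. Then $d_l$ is uniform, and when $d_l=d$ we have

$$d_k=(d+r_{lt}-r_{kt}+y_k-y_l)\bmod q.$$

Let $M_l=\sum_{t:(l,t)\in\mathcal A}\lambda_tT_q(\gamma_{lt})$, and discard links with $M_l=0$. On the pairs $(t,d)$ with $(l,t)\in\mathcal A$ and $0\le d<q$, define the probability distribution

$$\mu_l(t,d)=\frac{\lambda_tR(2^{-d}q\gamma_{lt})}{qM_l}.$$

It does not depend on the offsets. The mean of $I_l$ under $\mu_l$ is $\sum_{k\ne l}c_{lk}(y_k-y_l)$, where

$$c_{lk}(z)=\sum_{t:\,(l,t),(k,t)\in\mathcal A}\ \sum_{d=0}^{q-1}\mu_l(t,d)\,w_{lkt}\,2^{-((d+r_{lt}-r_{kt}+z)\bmod q)}.$$

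Averaging over $z$ shows that Lemma 3 applies with $\beta=2/q$. For the resulting offsets, the mean of $I_l$ under $\mu_l$ is at most $6/q$ for every $l$.

Hence $I_l\le12/q$ on a set of pairs of $\mu_l$-measure at least $1/2$. On this set, (1) and (5) give a rate of at least $R(2^{-d}q\gamma_{lt})/13$. The pair $(t,d)$ occurs with probability $\lambda_t/q$, so the average rate is at least $M_l/26$. Finally, $T_q\ge R/\Lambda(q)$. □

We now prove (3). If $J=0$, the rounded policy has fewer than $2Q$ levels, and Lemma 1 suffices because $\Lambda(1)=1$. Otherwise divide the transmissions into classes:

- class $0$ has $r_{lt}<4$;
- class $j$, for $1\le j<J$, has $2^{j+1}\le r_{lt}<2^{j+2}$;
- class $J$ has $r_{lt}\ge2^{J+1}$.

Let $Z=\sum_{j=0}^J\sqrt{\Lambda(2^j)}$ and $\theta_j=\sqrt{\Lambda(2^j)}/Z$. Since the $\theta_j$ sum to one, each link can select a class $j$ that supplies at least $\theta_jx_l$ of its rate. Let $\mathcal A_j$ consist of the class $j$ transmissions of the links that selected $j$.

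In each slot, serve $\mathcal A_j$ with probability $\theta_j$. For $j=0$, keep the rounded powers. For $j\ge1$, use Lemma 4 with $q=2^j$. A link that selected $j$ receives at least

$$\frac{\theta_j^2x_l}{26\Lambda(2^j)}=\frac{x_l}{26Z^2}.$$

In Lemma 4 we have $\tau>d_l$, so the exponent used is smaller than $r_{lt}$. A link therefore uses at most four levels if it selected $j<J$, and at most $2Q$ if it selected $J$. Lemma 1 costs a factor of four, and the rounding cost a factor of two. This proves (3).

## 5 A Lower Bound over Time Varying Channels

Fix $\gamma,\epsilon>0$, and take $L\ge2^H/\epsilon$ links with distinct transmitters. The channel state is $(h_1,\dots,h_L)$, where the $h_l$ are independent and uniform on $\{0,\dots,H-1\}$. Set

$$G_{ll}=\gamma2^{h_l},\qquad G_{kl}=2^{h_k}/L\quad(k\ne l),\qquad\xi_l=\epsilon.\tag{7}$$

Channel inversion, $P_l=2^{-h_l}$, has range $H$. It gives every link an SINR of at least $\gamma/(1+\epsilon)$, and hence a rate of at least $R(\gamma)/(1+\epsilon)$.

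**Lemma 5.** *For every $V>0$ and every integer $i\ge1$, each $Q$-level policy in the network (7) has average rates $x'_l$ satisfying*

$$\frac1L\sum_lx'_l\le\frac{R(V\gamma)}V+2\Big(\frac QH+\sqrt{\frac QL}\Big)\sum_{j=0}^{i-1}R(2^{-j}V\gamma)+R(2^{-i}V\gamma).$$

*Proof.* For $b\in\mathbb Z$, let $N_b$ count the links $l$ for which $2^{h_l}U_l$ meets $[2^b,2^{b+1})$. It is a sum of independent indicators. A given level lands in this interval for at most one value of $h_l$, so $E(N_b)\le LQ/H$. Moreover,

$$\sum_b\operatorname{Var}(N_b)\le\sum_bE(N_b)\le LQ.$$

Thus $N^*=\max_bN_b$ satisfies

$$E(N^*)\le\frac{LQ}H+E\Big[\Big(\sum_b(N_b-E N_b)^2\Big)^{1/2}\Big]\le\frac{LQ}H+\sqrt{LQ}.\tag{8}$$

Now fix a state and any nonzero power vector allowed by the levels. Put $z_l=2^{h_l}P_l$, let $\bar z$ be the average of the $z_l$, and let $v_l=z_l/\bar z$. Then $\sum_lv_l=L$. Since $z_l/L\le\epsilon$,

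$$\gamma_l=\frac{\gamma z_l}{\epsilon+\bar z-z_l/L}\le\gamma v_l.$$

We bound the rates in three groups.

- By (1), the links with $v_l\ge V$ have total rate at most $L\,R(V\gamma)/V$.
- For $0\le j<i$, the links with $2^{-j-1}V\le v_l<2^{-j}V$ have $z_l$ in an interval that meets at most two of the intervals $[2^b,2^{b+1})$. There are at most $2N^*$ of them, each with rate at most $R(2^{-j}V\gamma)$.
- Every other link has rate at most $R(2^{-i}V\gamma)$.

Add these bounds, take expectations, and use (8). □

Letting $L\to\infty$ and then $\epsilon\to0$, we obtain

$$\Gamma^{\rm sum}(H,Q)\ge\frac{R(\gamma)}{\dfrac{R(V\gamma)}V+\dfrac{2Q}H\displaystyle\sum_{j=0}^{i-1}R(2^{-j}V\gamma)+R(2^{-i}V\gamma)}.\tag{9}$$

Take $V=i=n$. Since $Q/H\le1/n$, the three terms of the denominator are at most $T_n(\gamma)$, $2T_n(\gamma)$ and $T_n(\gamma)$, respectively. The supremum over $\gamma$ gives the lower bound in (2) and completes the proof of Theorem 1.

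### 5.1 The Limit of a Large Power Range

In (9), let $H\to\infty$ and then $i\to\infty$. Since $R$ is continuous at zero,

$$\liminf_{H\to\infty}\Gamma^{\rm sum}(H,Q)\ge\frac{R(\gamma)/\gamma}{R(V\gamma)/(V\gamma)}.$$

The supremum of the right side over $V$ and $\gamma$ is $R'(0)/R'(\infty)$.

For the reverse inequality, suppose that this ratio is finite. We use a randomized form of the extreme point argument for linear rates [3, 7, 9]. In each mode, let link $l$ transmit at peak power with probability $P_l$, independently of the other links. Average powers do not change.

By Jensen's inequality applied to the denominator of the SINR, the expected new SINR is at least $\gamma_{lt}$. The expected rate is therefore at least

$$R'(\infty)\gamma_{lt}\ge\frac{R'(\infty)}{R'(0)}R(\gamma_{lt}).$$

This proves Theorem 2.

## 6 Examples

**Shannon rate.** The first $J+1$ terms of $nT_n(\gamma)$ are each at least $R(\gamma)$. Hence $\Lambda(n)\le n/(J+1)$ for every rate function and every power of two $n=2^J$. Substituting in (3) gives the universal bound

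$$\Gamma^{\rm link}(H,Q)=O(n/\log2n).\tag{10}$$

For $R(\gamma)=\log(1+\gamma)$, take $\gamma=n$. Then $R(n)\ge(J+1)/2$ and

$$nT_n(n)\le(2J+1)^2+\sum_{i\ge1}\log(1+2^{-i})\le4(J+1)^2.$$

Thus $R(n)/T_n(n)\ge n/(8(J+1))$, and both losses are $\Theta(n/\log2n)$. Up to constants, no concave rate has a larger loss than the Shannon rate.

For this rate, the limit on the power range can be replaced by a limit on the SNR.

**Corollary 1.** *Let $R(\gamma)=\log(1+\gamma)$ and $m=(\log S)/Q\ge2$. Consider networks with $G_{ll}(\omega)/\xi_l(\omega)\le S$ for all $l$ and $\omega$. The worst-case loss of $Q$-level policies against policies of unrestricted range is $\Theta(m/\log m)$, in both senses.*

*Proof.* For the lower bound, use (7) with $H=\lfloor\frac12\log S\rfloor$, $\epsilon=1$ and $\gamma=n$. The SNR is at most $n2^H\le S$. Lemma 5 with $V=i=n$ and $L\to\infty$ gives a loss of at least $R(n)/(8T_n(n))=\Omega(m/\log m)$.

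For the upper bound, let $H=\lceil\log S\rceil$. The transmissions with power above $2^{-H}$ are covered by (10). In separate slots, send each transmission of power $P\le2^{-H}$ and SINR $\gamma$ at peak power, independently with probability $2^HP$.

The mean interference plus noise grows by at most a factor $2^H$. When the link transmits, its SINR is therefore at least $g=\gamma/(2^{H+1}P)$ with probability at least $1/2$. Since $\gamma/P\le S$, we have $g\le1/2$ and so $R(g)\ge g$. The expected rate is at least $\gamma/4\ge R(\gamma)/6$.

Share time equally between the two policies and apply Lemma 1 to the $Q+1$ levels. □

**Power laws.** For $R(\gamma)=\gamma^a$ with $0<a<1$, summing a geometric series gives

$$(1-2^{-a})n^{1-a}\le\Lambda(n)\le n^{1-a}.$$

By Theorem 1, both losses are $\Theta(n^{1-a})$, with constants depending on $a$.

**Extreme points.** For these rates, one optimized level per link has a worst-case loss of smaller order than the peak level does. The following network is a variant of the multi-tier networks of [2].

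**Proposition 1.** *Suppose that $R(\gamma)\le C\gamma^a$ for all $\gamma$, where $0<a<1$. This includes the Shannon rate. Even on a fixed channel, on/off transmission at peak power can lose a factor $\Omega(H)$ in total throughput against a policy of range $H$. The constant depends on $R$.*

*Proof.* We may assume $H\ge3$. Take $m=\lfloor(H-1)/2\rfloor$ tiers of $N=4^m$ links each, with distinct transmitters and unit noise. A link in tier $j\in\{1,\dots,m\}$ has direct gain $4^j$. The gain into its receiver from another link of tier $k$ is $4^k2^{j-k}/N$ if $k\ge j$, and zero otherwise.

Using power $4^{-j}$ in tier $j$ gives every link an SINR of at least $1/3$. The total rate is then at least $mNR(1/3)$.

Suppose instead that a fraction $u_j$ of tier $j$ is at peak power and the rest is silent. Put $\sigma_j=\sum_{k\ge j}2^{k-j}u_k$. An active link in tier $j$ sees interference plus noise equal to $4^j\sigma_j-4^j/N+1\ge4^j\sigma_j$. Since $u_j\le\min(1,\sigma_j)$, the total rate is at most

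$$CN\sum_{j:\,\sigma_j>0}\min(\sigma_j^{1-a},\sigma_j^{-a}).$$

Because $\sigma_j\ge2\sigma_{j+1}$, this sum is bounded by two geometric series depending only on $a$. Time sharing cannot exceed the same bound. □

**Remark 1.** The upper bounds in Theorem 1 concern throughput under peak power limits, and the staggered policies may use more average power than the original. The lower bounds hold however much average power is spent. They use a number of links exponential in $H$, and gains that are not tied to a path loss law.

## 7 Conclusions

For every concave rate function, we have determined up to absolute constants the worst-case loss of weighted throughput from using $Q$ power levels per link over a time varying channel. At a finite power range, staggered levels improve on the usual quantization bound, and for Shannon and power-law rates they improve on the extreme points by an unbounded factor. With unlimited range, no fixed number of levels improves on the factor $R'(0)/R'(\infty)$ that the extreme points guarantee.

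With a guarantee on every link, our bounds match for Shannon and power-law rates. For general $R$ they may differ by a factor $O(\log^22n)$, and we have not determined whether that factor can be removed.

## References

[1] C. Avin, Z. Lotker, and Y.-A. Pignolet. "On the Power of Uniform Power: Capacity of Wireless Networks with Bounded Resources". In *Proc. ESA*, 2009.

[2] Y.-C. Chan, P. Pezeshkpour, C. Geng, and S.A. Jafar. "The Extremal GDoF Gain of Optimal versus Binary Power Control in $K$ User Interference Networks Is $\Theta(\sqrt K)$". arXiv:2205.02216, 2022.

[3] R.L. Cruz and A.V. Santhanam. "Optimal Routing, Link Scheduling and Power Control in Multi-hop Wireless Networks". In *Proc. IEEE INFOCOM*, 2003.

[4] G. Even, Y. Matsri, and M. Medina. "Multi-Hop Routing and Scheduling in Wireless Networks in the SINR Model". arXiv:1104.1330, 2011.

[5] A. Girão, T. Kittipassorn, and K. Popielarz. "Generalized Majority Colourings of Digraphs". *Combin. Probab. Comput.*, 2017.

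[6] F. Knox and R. Šámal. "Linear Bound for Majority Colourings of Digraphs". *Electron. J. Combin.*, 2018.

[7] Y.-H. Lin and R.L. Cruz. "Opportunistic Link Scheduling, Power Control, and Routing for Multi-hop Wireless Networks over Time Varying Channels". Manuscript, University of California, San Diego, 2005.

[8] C.-H. Liu, B. Rong, and S. Cui. "Optimal Discrete Power Control in Poisson-Clustered Ad Hoc Networks". arXiv:1402.7247, 2014.

[9] B. Radunović and J.-Y. Le Boudec. "Power Control is Not Required for Wireless Networks in the Linear Regime". Technical report, EPFL, 2004.
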